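# Data Augmentation and Group Convolutions Agree Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Misof, Kessel and Gerken showed that a network trained with data augmentation has the same mean prediction as a corresponding group convolutional network. Their result concerns infinite ensembles of infinitely wide networks in the kernel regime, with quadratic loss and augmentation over a finite group. We prove an equivalence at finite width $n$ that extends from the kernel regime to the feature learning regime. It holds for deep networks with smooth nonlinearities, for all compact Lie groups, and for any fixed number of gradient steps of any size. With feature learning, two individual networks agree up to $O(n^{-1/2})$ and their means up to $O(n^{-1})$, for general smooth losses including cross-entropy. For the quadratic loss, the means agree up to $O(n^{-1})$ in every regime. The constants do not depend on the group, the input dimension or the number of samples. An exactly solvable example shows that these rates are optimal, and that the equivalence can fail in the kernel regime if the loss is not quadratic.

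## 1 Introduction

A symmetry of a learning task can be built into the network, for instance with group convolutions [1], or it can be taught to an unconstrained network by data augmentation. Experimental comparisons give answers that depend on the task and the budget [2, 3]. It is therefore useful to know when the two methods learn the same function.

Misof, Kessel and Gerken [4] found such a situation by computing the neural tangent kernel (NTK) [5] of group convolutional neural networks (GCNNs). They showed that a multilayer perceptron (MLP) or a convolutional network (CNN) trained on fully augmented data has the same mean prediction as a specific GCNN trained on the original data. The statement holds at infinite width, for quadratic losses and a finite augmentation group, up to corrections of second order in the learning rate.

Their argument needs the dynamics to be linear in the network output. It therefore does not reach networks that learn features, classification with cross-entropy, or individual networks, and it gives no bound at finite width.

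We compare the two training processes without solving either of them. Both networks can be written as GCNNs that differ only in the supports of their filters and of their pooling layer. We deform one set of supports into the other and show that the mean prediction changes at rate $O(1/n)$ along the way.

We work with an output scale $\gamma$ that ranges from $\gamma=n^{-1/2}$, the NTK parametrization, to $\gamma=1$, the maximal update parametrization [6]. Our contributions are as follows.

- We prove that the predictions of an augmented network and of the corresponding GCNN differ by $O(1/(\gamma\sqrt n))$, and their means by $O(1/(\gamma^2n))$, for general smooth losses (Theorem 3). As soon as $\gamma\sqrt n\to\infty$, neither ensembles nor a quadratic loss are needed.
- For the quadratic loss, we bound the difference of the means by $O(1/n)$ for all $\gamma$. At $\gamma=n^{-1/2}$ this is a finite-width form of the equivalence in [4], with no error term in the learning rate.
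- The bounds are uniform over all compact Lie groups and data set sizes, and they cover equivariant outputs. They extend to augmentation by one random transformation per sample (Theorem 4).
- We show that all three rates are attained (Proposition 5). In particular, the restriction on the loss in [4] cannot be dropped.

## 2 Related Work

**Augmentation and equivariance.** For kernel regression, the relation between augmentation and group-averaged kernels appears in [7]. Ensembles trained with augmentation have an equivariant mean, at infinite width [8] and at finite width [9]. The closest work to ours is [4], which identifies this mean with that of a GCNN. Its kernel computation was extended to other hidden representations in [10].

At finite width, an augmented network that is initialized with equivariant weights keeps them under suitable conditions [11]. Our augmented network has the usual independent initialization. Maass and Fontbona [12] show that augmentation and feature averaging have the same mean-field limit for sums of units of fixed size. This corresponds to the case of one hidden layer and $\gamma=1$ below. Their models contain no random $n\times n$ layers, which are the main difficulty here. Optimization with a small sample of transformations is studied in [13].

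**Wide networks.** The output scale separates lazy training from feature learning [14], and tensor programs describe the limits of deep networks in both regimes [6]. Recent quantitative results include convergence rates for NTK training [15] and a central limit theorem for a class of tensor programs [16]. These compare a network with its own limit, for a fixed program. For our problem, the length of such a program grows with the group and the data set, and it is infinite for a continuous group.

Our proof borrows from several of these works. Interpolating between weight distributions while bounding the moments of all derivatives is the method of Golikov and Yang [17], who used it to prove universality for non-Gaussian weights. Counting powers of $n$ by connected components of graphs is in the spirit of Dyer and Gur-Ari [18]. Lemma 8 is the symmetry argument of [8, 9]. The new step is Theorem 2, which changes the weight sharing itself, with an error of order $1/n$ that is uniform in the group.

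## 3 Background

This section fixes a family of networks that contains MLPs, CNNs and GCNNs, and describes how they are trained.

**Group convolutions.** Let $G$ be a compact Lie group, possibly finite. We write $m_H$ for the Haar probability measure of a closed subgroup $H$, and $\delta_s$ for the point mass at $s$. An input is a smooth map $f:G\to\mathbb R^c$, on which $G$ acts by $(g\cdot f)(s)=f(g^{-1}s)$. Signals on a homogeneous space, such as a sphere or a periodic pixel grid, are pulled back to $G$. Outputs transform in an orthogonal representation $\rho$ on $\mathbb R^q$, which is trivial for invariant tasks.

The shape of a filter is a probability measure $\nu$ on $G$. At initialization, the filter $\kappa$ is white noise of intensity $\nu$. That is, the variables $\int\kappa(ds)\varphi(s)$ are jointly centered Gaussian with variances $\int\varphi^2d\nu$. If $\nu$ is uniform on a finite set $S$, then $\kappa=|S|^{-1/2}\sum_{s\in S}w_s\delta_s$ with independent standard Gaussian weights $w_s$.

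A network with $L$ hidden layers of $n$ channels is specified by filter measures $\nu^1,\dots,\nu^L$ and a pooling probability measure $\pi$. With $x^l=\sigma(h^l)$, it is given by

$$
\begin{aligned}
h^1_i(f,g)&=\frac1{\sqrt c}\sum_{\alpha=1}^c\int\kappa^1_{i\alpha}(ds)\,f_\alpha(gs),\\
h^l_i(f,g)&=\frac1{\sqrt n}\sum_{j=1}^n\int\kappa^l_{ij}(ds)\,x^{l-1}_j(f,gs),\qquad 2\le l\le L,\\
\mathcal N(f)&=\frac1{\gamma n}\sum_{i=1}^n\int\pi(dg)\,\rho(g)a_i\,x^L_i(f,g).
\end{aligned}\tag{1}
$$

The readout weights $a_i\in\mathbb R^q$ are standard Gaussian, and all filters and readout weights are independent. For $\pi=m_G$, the network is an equivariant GCNN. The invariant networks of [4] end with a convolution followed by pooling. This is the same as the readout in (1), with $a_i$ the total mass of the last filter.

**Training.** We perform gradient descent with learning rate $\eta\gamma^2n$ on a prescribed sequence of finite batches, which may all be the full data set. If $\mathcal R$ is the average loss on the current batch, one step is

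$$
\kappa(ds)\leftarrow\kappa(ds)-\eta\gamma^2n\,\frac{\partial\mathcal R}{\partial\kappa(s)}\,\nu(ds),\qquad a_i\leftarrow a_i-\eta\gamma^2n\,\frac{\partial\mathcal R}{\partial a_i},\tag{2}
$$

where $\partial/\partial\kappa(s)$ is the derivative in the direction $\delta_s$. For finite $S$, this is ordinary gradient descent on the weights $w_s$.

*Full augmentation* replaces the loss of a sample $(f,y)$ by its Haar average over the samples $(g\cdot f,\rho(g)y)$. A *centered* network is one whose output at initialization is subtracted, both in training and in prediction [14].

**Assumptions.** A function is *polynomially smooth* if it is smooth and it and each of its derivatives grow at most polynomially. We assume this of $\sigma$ and of the loss $\mathcal L:\mathbb R^q\times\mathbb R^q\to\mathbb R$. Examples are tanh, erf, GELU, softplus, the quadratic loss and softmax cross-entropy. We also assume that $\mathcal L(\rho(g)z,\rho(g)y)=\mathcal L(z,y)$, and that all components of all inputs and labels are bounded by $B$. Throughout, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

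## 4 Tensor programs with group convolutions

This section states two results on a general class of computations, modeled on tensor programs [6]. Their variables are functions of the sample and the group element. The length of a computation is therefore independent of the sizes of the data set and of the group.

### 4.1 Programs

Fix a closed subgroup $K\subseteq G$. Let $U$ be a finite disjoint union of copies of $G$, with a probability measure $du$ that is a multiple of Haar measure on each copy. Each copy carries one input, so the input channels are functions $f_\alpha\in V:=C^\infty(U)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(du)$. The right translations $(R_s\varphi)(u)=\varphi(us)$ form a unitary representation of $G$.

Set $W^1=c^{-1/2}\kappa^1$ and $W^l=n^{-1/2}\kappa^l$ for $l\ge2$, with all filters at initialization. For $l\geq 2$, these act on $V^n$ by

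$$
(W^lx)_i=\sum_j\int W^l_{ij}(ds)\,R_sx_j,\qquad (W^{l*}x)_j=\sum_i\int W^l_{ij}(ds)\,R_s^{-1}x_i .
$$

We identify a kernel on $U\times U$ with its integral operator on $V$, which acts on $V^n$ channel by channel. For $x,y\in V^n$ and a probability measure $\nu$ on $G$, put

$$
\bar x=\frac1n\sum_ix_i,\qquad M(x,y)(u,u')=\frac1n\sum_ix_i(u)y_i(u'),\qquad M_\nu(x,y)=\int R_sM(x,y)R_s^{-1}\,\nu(ds).
$$

A *program* is a finite list of random elements of $V^n$, called *fields*. The initial fields are:

- the first preactivation $h^1_i=\sum_\alpha\int W^1_{i\alpha}(ds)R_sf_\alpha$;
- the components of $A_i(u)=\rho(g)a_i$, where $g$ is the group coordinate of $u$;
- bounded deterministic fields that do not depend on $i$ and are constant on each copy of $G$.

Every other field is obtained from earlier ones by one of four operations.

- **(P1)** Apply a polynomially smooth function pointwise to several fields.
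- **(P2)** Form $Qx$, where $Q$ is a bounded smooth deterministic kernel with $Q(uk,u'k)=Q(u,u')$ for all $k\in K$.
- **(P3)** Form $W^lx$ or $W^{l*}x$ for some $l\ge2$.
- **(P4)** Form $M_\nu(x,y)z$ for some probability measure $\nu$ on $G$.

In statements about programs, constants may depend on the number of fields, the functions in (P1), the sup-norm bounds on the deterministic fields and kernels, and $L,q,B,p$. They never depend on $n$, $G$, $K$, $U$, $c$ or the measures.

### 4.2 Concentration and exchange of filters

Averages over channels concentrate at the usual rate.

**Theorem 1 (Concentration).** *For all fields $x,y$ of a program, all $u,u'\in U$ and all $p<\infty$,*

$$
\|M(x,y)(u,u')-\mathbb EM(x,y)(u,u')\|_p\le Cn^{-1/2}.
$$

*In particular, $\|\bar x(u)-\mathbb E\bar x(u)\|_p\le Cn^{-1/2}$.*

*Proof.* See Appendix B.

We call two probability measures $\nu_0,\nu_1$ on $G$ *$K$-equivalent* if both are invariant under conjugation by $K$, and $\int\psi\,d\nu_0=\int\psi\,d\nu_1$ for every continuous $\psi$ with $\psi(ksk')=\psi(s)$ for all $k,k'\in K$. Their images $\check\nu_0,\check\nu_1$ under inversion are then $K$-equivalent too. A program hardly distinguishes such measures.

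**Theorem 2 (Exchange of filters).** *Let $\nu^1$ be invariant under left multiplication by $K$. Run a program twice with this $\nu^1$. Suppose that for each of $\nu^2,\dots,\nu^L$, and for each measure in an operation (P4), the choices in the two runs are $K$-equivalent. Then, for every field $v$, the expectations of $\int\bar v(u)\,du$ in the two runs differ by at most $C/n$.*

*Proof.* See Appendix B.

The proof interpolates linearly between the measures. Up to $O(1/n)$, the effect of adding variance to the filters at a point $s$ is a sum of terms $\operatorname{tr}(XR_s^{\pm1}YR_s^{\mp1})$. Here $X$ is the mean response of a channel to its own perturbation, and $Y$ is a mean Gram kernel. Both commute with $K$, so the effect depends only on the double coset $KsK$. It therefore cancels between $K$-equivalent measures.

## 5 Data augmentation versus group convolutions at finite width

We now apply these results to gradient descent.

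### 5.1 The equivalence

Let $G=KN$, with $K$ a closed subgroup and $N$ a closed normal subgroup. Two networks $\mathcal N^{\rm aug}$ and $\mathcal N^{\rm GC}$ of the form (1), with the same $L,n,\sigma,\gamma$, form a *matched pair* if:

1. They have the same first filter measure $\nu^1$, which is invariant under left multiplication by $K$.
2. For $l\ge2$, the filter measure $\nu_0^l$ of $\mathcal N^{\rm aug}$ is supported in $N$ and is $K$-equivalent to the filter measure $\nu^l_1$ of $\mathcal N^{\rm GC}$.
3. Their pooling measures are $m_N$ and $m_G$, respectively.

Thus $\mathcal N^{\rm aug}$ is equivariant under $N$, and $\mathcal N^{\rm GC}$ under all of $G$. For the former, augmentation over $G$ is the same as augmentation over $K$.

**Theorem 3.** *Let $n\ge1$ and $n^{-1/2}\le\gamma\le1$. Train a matched pair for $t$ steps on the same batches, $\mathcal N^{\rm aug}$ with full augmentation and $\mathcal N^{\rm GC}$ without. Let $f$ be any input with components bounded by $B$, and let $p<\infty$.*

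*(a) For every joint law of the two initializations, including the independent one,*

$$
\big\|\mathcal N^{\rm aug}_t(f)-\mathcal N^{\rm GC}_t(f)\big\|_p\le\frac C{\gamma\sqrt n}.
$$

*(b) The mean predictions satisfy*

$$
\big|\mathbb E\mathcal N^{\rm aug}_t(f)-\mathbb E\mathcal N^{\rm GC}_t(f)\big|\le\frac C{\gamma^2n}.
$$

*(c) For $\mathcal L(z,y)=\frac12|z-y|^2$, the bound in (b) improves to $C/n$.*

*(d) For centered networks and any admissible loss, the bounds in (a) and (b) improve to $C/\sqrt n$ and $C/n$.*

*The constant $C$ depends only on $t,p,L,q,B,\eta,\sigma$ and $\mathcal L$.*

*Proof.* See Appendix C.

The input $f$ need not resemble the training data. Since $\mathcal N_t^{\rm GC}$ is exactly equivariant, part (a) also bounds the equivariance error of a single augmented network.

### 5.2 Augmenting an MLP

Take $K=G$, $N=\{\mathrm{id}\}$, $\nu^1=m_G$ and $\nu^l_0=\delta_{\rm id}$. Only $g=\mathrm{id}$ enters (1), so $\mathcal N^{\rm aug}$ is an ordinary MLP with independent Gaussian weights. The choice $\nu_1^l=m_G$ gives the GCNN with global filters that is paired with the MLP in [4, Section 5.2].

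Any other conjugation-invariant $\nu^l_1$ is allowed as well. For $G=\mathrm{SO}(3)$, for example, the hidden filters may be supported on the rotations by less than a given angle. The choice $\nu_1^l=\delta_{\rm id}$ gives the group average of an MLP. Hence augmentation, feature averaging and group convolution all agree, at the rates of Theorem 3.

### 5.3 Augmenting a CNN

Let $G=K\ltimes N$, where $N$ is the translation group of a torus or a periodic grid and $K$ is a group of rotations or reflections. Images are functions on $G/K\cong N$. For $1\le l\le L$, let $\nu^l_0$ be uniform on a $K$-invariant patch in $N$. Put $\nu^1=\nu_0^1*m_K$ and $\nu^l_1=\nu^l_0*m_K$ for $l\ge 2$.

Then $\mathcal N^{\rm aug}$ is a CNN with global average pooling, and $\mathcal N^{\rm GC}$ is the roto-translation GCNN with the same spatial patches. This is the pair of [4, Section 5.3], and it is matched. The constant in Theorem 3 is independent of the image resolution and of the patch sizes.

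### 5.4 Sampled augmentation

Full augmentation cannot be carried out for a continuous group. In practice, each sample in each batch is transformed by one independent Haar-distributed group element. Let $\mathcal N^{\rm samp}$ be the network $\mathcal N^{\rm aug}$ trained in this way from the same initialization.

**Theorem 4.** *In the setting of Theorem 3, with or without centering, let each batch have $b$ samples. Then*

$$
\big\|\mathcal N_t^{\rm samp}(f)-\mathcal N_t^{\rm aug}(f)\big\|_p\le\frac C{\sqrt b},\qquad\big|\mathbb E\mathcal N_t^{\rm samp}(f)-\mathbb E\mathcal N_t^{\rm aug}(f)\big|\le\frac Cb,
$$

*where $C$ has the same dependence as in Theorem 3.*

*Proof.* See Appendix C.

For $\gamma=1$, one MLP trained with ordinary random augmentation is therefore within $C(n^{-1/2}+b^{-1/2})$ of one GCNN, however large the group is.

## 6 An exactly solvable example

A small example shows that the rates in Theorem 3(a)–(c) cannot be improved. Take $G=K=\{\pm1\}$ with $N$ and $\rho$ trivial, $L=c=q=1$ and $\sigma(h)=h$. There is one training sample, given by $f(1)=\sqrt2$, $f(-1)=0$ and $y=1$.

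**Proposition 5.** *In this example, for all $n\ge1$ and $n^{-1/2}\le\gamma\le1$, and for every joint law of the initializations,*

$$
\|\mathcal N_0^{\rm aug}(f)-\mathcal N_0^{\rm GC}(f)\|_2\ge\frac{1-2^{-1/2}}{\gamma\sqrt n}.
$$

*After one step,*

$$
\mathbb E\mathcal N_1^{\rm aug}(f)-\mathbb E\mathcal N_1^{\rm GC}(f)=
\begin{cases}
-\dfrac{\eta^2}{4n}&\text{if }\mathcal L=\frac12(z-y)^2,\\[2mm]
\dfrac1{\gamma^2n}\Big[\dfrac{3\eta}2\Big(1+\dfrac2n\Big)+O(\eta^2)\Big]&\text{if }\mathcal L=\frac14(z-y)^4,
\end{cases}
$$

*where the implied constant is absolute.*

*Proof.* See Appendix D.

At $\gamma=n^{-1/2}$, the quartic loss separates the two ensemble means at first order in $\eta$, even at infinite width. By Theorem 3(d), the cause is the random output at initialization.

## 7 Conclusion

The equivalence of data augmentation and group convolutions does not depend on a frozen kernel. It is stronger when the networks learn features, since it then holds for individual networks and general losses. In all regimes we obtained the optimal rates in the width, uniformly in the group.

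Three restrictions remain. Our constants depend on the depth and the number of steps, so the results do not cover training times that grow with the width. The nonlinearity must be smooth, which excludes ReLU, although the kernel identities of [4] apply to it. Finally, the group must be compact, so translations are treated with periodic boundary conditions.

## Appendix A. Basics of Gaussian calculus

Fix an integer $r_0>\frac12\dim G$. The point mass $\delta_s$ depends continuously on $s$ as an element of the Sobolev space $H^{-r_0}(G)$. White noise of intensity $\nu$ is the centered Gaussian element of this space with the trace-class covariance $\int\delta_s\otimes\delta_s\,\nu(ds)$.

Hence $\theta=(W^1,\dots,W^L,a)$ is a Gaussian element of a Hilbert space. Its covariance is $\int e\otimes e\,\mu(de)$, where $\mu$ is the following measure on *directions* $e$.

| Direction $e$ | Effect on $\theta$ | Weight under $\mu$ |
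|---|---|---|
| hidden: $(l,i,j,s)$ with $l\ge2$ | adds $\delta_s$ to $W^l_{ij}$ | $\nu^l(ds)/n$ |
| input: $(1,i,\alpha,s)$ | adds $\delta_s$ to $W^1_{i\alpha}$ | $\nu^1(ds)/c$ |
| readout: $(i,\beta)$ | adds $1$ to $a_{i\beta}$ | $1$ |

The total mass of $\mu$ is $(L+q)n$. We write $\partial_e$ for the directional derivative. It is defined for all $s\in G$, including those outside the support of the filter measure.

The maps $(W,\varphi)\mapsto\int W(ds)R_s^{\pm1}\varphi$ are bounded and bilinear from $H^{-r_0}\times C^{m+r_0}$ to $C^m$ for every $m$. By induction along a program, each field is a smooth function of $\theta$ with values in every $C^m$, and all its derivatives grow at most polynomially. We call such functions *regular*. These qualitative bounds may depend on $n$ and $G$. They serve only to justify pairing with filters and exchanging derivatives, integrals and expectations. For finite $G$, everything is finite-dimensional.

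We use four standard facts about regular functions [19, 20]. The first is Gaussian integration by parts: for $l\ge2$,

$$
\mathbb E\int W^l_{ij}(ds)\,Y_s=\frac1n\int\nu^l(ds)\,\mathbb E\,\partial_{(l,i,j,s)}Y_s.\tag{3}
$$

The second is the $L^p$ Poincaré inequality, combined with Minkowski's inequality: for $p\ge2$,

$$
\|F-\mathbb EF\|_p\le C_p\Big(\int\|\partial_eF\|_p^2\,\mu(de)\Big)^{1/2}.\tag{4}
$$

Third, if $\theta_\lambda$ has the covariance given by $(1-\lambda)\mu_0+\lambda\mu_1$, then

$$
\frac d{d\lambda}\mathbb EF(\theta_\lambda)=\frac12\int\mathbb E\,\partial_e^2F(\theta_\lambda)\,(\mu_1-\mu_0)(de).\tag{5}
$$

Fourth, put $\Omega_rY(\theta)=\mathbb E'Y(r\theta+\sqrt{1-r^2}\,\theta')$, where $\mathbb E'$ averages over an independent copy $\theta'$. For a continuous bilinear form $\mathcal B$,

$$
\mathbb E\,\mathcal B(X,Y)-\mathcal B(\mathbb EX,\mathbb EY)=\int_0^1dr\int\mu(de)\,\mathbb E\,\mathcal B(\partial_eX,\Omega_r\partial_eY).\tag{6}
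$$

## Appendix B. Proofs: Tensor programs with group convolutions

### B.1 Moment bounds

Consider a family $Y$ of regular real random variables, indexed by labels such as channels, directions, and points of $G$ or $U$. We call it *tame* if, for all $m\ge0$ and $p<\infty$,

$$
\|\partial_{e_1}\cdots\partial_{e_m}Y\|_p\le C_{m,p}
$$

uniformly in the labels and in $e_1,\dots,e_m$, with constants as in Section 4.1. A random function or kernel is tame if the family of its values is.

By the inequalities of Hölder, Minkowski and Jensen, tameness is preserved by:

- sums, products and polynomially smooth functions of boundedly many families;
- substitutions of labels, such as $u\mapsto us$;
- integration of a label against a deterministic measure of bounded total variation, including the average $n^{-1}\sum_i$;
- the operators $\partial_e$ and $\Omega_r$, where we use $\partial_e\Omega_r=r\Omega_r\partial_e$.

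The next lemma treats sums against the filters. It does not require the coefficient $Y$ to be independent of them.

**Lemma 6 (Graph sums).** *Take a fixed finite multigraph, with loops allowed. Each vertex carries a channel index. Each edge carries a factor $W^l_{ij}(ds)$ with $l\ge2$, where $i,j$ are the indices of its endpoints in a prescribed order and $s$ is a variable belonging to that edge. Pin at least one vertex in each connected component. If $Y$ is tame, possibly depending on all indices and variables, then so is*

$$
\sum_{\text{unpinned indices}}\ \int\prod_{\text{edges}}W^l_{ij}(ds)\;Y.
$$

*Proof.* First consider $S=\sum_j\int W^l_{ij}(ds)Y_{j,s}$ with $i$ fixed. Identify $\zeta=(j,s)$ with the direction $(l,i,j,s)$. The restriction $\mu'$ of $\mu$ to these directions has total mass one.

Let $p$ be even and apply (3) successively to the $p$ filters in $S^p$. Each derivative falls either on another filter or on the coefficients. Therefore

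$$
\mathbb ES^p=\sum_{\mathcal P}\int\mathbb E\Big[\Big(\prod_{m\text{ unpaired}}\partial_{\zeta_m}\Big)\big(Y_{\zeta_1}\cdots Y_{\zeta_p}\big)\Big]\prod\mu'(d\zeta).
$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,p\}$ into pairs and singletons. Paired variables are set equal, and there is one integration for each block. The integrands are bounded because $Y$ is tame, so $\|S\|_p\le C$.

The derivative $\partial_eS$ is a sum of the same form with coefficients $\partial_eY$, plus at most one term $Y_\zeta$. Induction on the number of derivatives shows that $S$ is tame. The same proof applies to $\sum_j\int W^l_{ji}(ds)Y_{j,s}$. Multiplying the coefficient by a Kronecker delta shows that $\int W^l_{ij}(ds)Y_s$ is also tame when both $i$ and $j$ are fixed.

For a general graph, choose a spanning forest with exactly one pinned vertex in each tree. First integrate the edges outside the forest, keeping all indices fixed. This leaves a tame coefficient. Then remove unpinned leaves one at a time. Each removal is a sum of the form $S$. ∎

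The initial fields are tame. Their values are deterministic or Gaussian with bounded variance, their first derivatives are bounded by $\max(B,1)$, and their higher derivatives vanish. Lemma 6 handles (P3), and the closure properties handle the other operations. Hence *every field is tame*. This argument uses only the tameness of the initial fields and the bounded total variation of the measures in the $U$-integrals.

### B.2 Response to one weight

A *letter* is one of the following operators on $V^n$: pointwise multiplication by a field, a kernel $Q$ as in (P2), a kernel $M_\nu(x,y)$ formed from fields, $W^l$, or $W^{l*}$. A *word* $J$ is a product of boundedly many letters, possibly none. We write $J_{ij}:V\to V$ for its blocks.

Let $\varphi\in V$ be tame. Writing out the letters expresses $(J_{ij}\varphi)(u)$ as a graph sum over a path from $i$ to $j$, with one edge for each letter $W^l$ or $W^{l*}$. The coefficient is an average of products of values of fields, kernels and $\varphi$ at translated points, so it is tame. If the path has no edges, its endpoints are identified and $J_{ij}=0$ for $i\ne j$.

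Let $\iota_i\varphi\in V^n$ equal $\varphi$ in channel $i$ and zero in the other channels.

**Lemma 7 (Response).** *Let $v,v'$ be fields and $e$ a direction. Then $n\,\partial_eM(v,v')$ is tame. For a hidden direction $e=(l,i,j,s)$,*

$$
\partial_ev=\sum J\,\iota_iR_sx_j+\sum J'\iota_jR_s^{-1}y_i+\frac1nY.\tag{7}
$$

*Here $Y$ is tame and the sums have boundedly many terms. The words $J,J'$ and fields $x,y$ in these terms do not depend on $(i,j,s)$. For an input or readout direction in channel $i$, we have instead $\partial_ev=\sum J\iota_i\varphi+n^{-1}Y$ with $\varphi$ bounded and deterministic.*

*Proof.* The expansions of $\partial_ev$ and $\partial_ev'$ imply the claim about $M$. Indeed,

$$
n\,\partial_eM(v,v')(u,u')=\sum_{i'}\big[\partial_ev_{i'}(u)\,v'_{i'}(u')+v_{i'}(u)\,\partial_ev'_{i'}(u')\big].
$$

Each word contributes a path from $i'$ to a pinned vertex $i$ or $j$, which is tame by Lemma 6. The remainder contributes an average of tame terms.

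We prove the expansions by induction along the program. They hold for the initial fields. For (P1) and (P2), the chain rule applies letters to the derivatives of earlier fields, and letters preserve the tameness of $Y$. For (P3), the same is true, except that a direction $(l,i,j,s)$ adds the term $\iota_iR_sx_j$ to $\partial_e(W^lx)$ and the term $\iota_jR_s^{-1}y_i$ to $\partial_e(W^{l*}y)$. For (P4),

$$
\partial_e\big(M_\nu(x,y)z\big)=M_\nu(x,y)\,\partial_ez+\big(\partial_eM_\nu(x,y)\big)z.
$$

The first term applies a letter. The second is $n^{-1}$ times a tame family, by the first paragraph applied to the earlier fields $x,y$. ∎

*Proof of Theorem 1.* We may assume $p\geq2$. By Lemma 7, the integral in (4) is at most $(L+q)n\cdot Cn^{-2}$. Taking $y=1$ gives the statement about $\bar x$. ∎

### B.3 Symmetry and factorization

In this subsection, $\nu^1$ is invariant under left multiplication by $K$, and all other measures in the program are invariant under conjugation by $K$. For a word $J$, put $\bar J=n^{-1}\sum_iJ_{ii}$.

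**Lemma 8 (Symmetry).** *For $k\in K$, we have $R_k\mathbb Ex=\mathbb Ex$ for every field $x$. The operators $\mathbb EM(x,y)$ and $\mathbb E\bar J$ commute with $R_k$.*

*Proof.* Push $W^1$ forward by $s\mapsto ks$, push the other filters forward by $s\mapsto ksk^{-1}$, and replace $a_i$ by $\rho(k)a_i$. This preserves the law of $\theta$. It replaces each initial field $x$ by $R_kx$, and each operator $W^l$ by $R_kW^lR_k^{-1}$.

Operations (P1) and (P2) commute with $R_k$. Conjugation invariance of $\nu$ gives $M_\nu(R_kx,R_ky)=R_kM_\nu(x,y)R_k^{-1}$. By induction, every field is translated by $R_k$ and every word is conjugated by $R_k$. Taking expectations proves the lemma. ∎

For an operator $X$ on $V$ and a smooth kernel $M$, define

$$
\operatorname{tr}(XM)=\int\big(XM(\cdot,u)\big)(u)\,du.
$$

This pairing is unchanged if both arguments are conjugated by $R_k$, and $\operatorname{tr}(XM(x,y))=n^{-1}\sum_j\langle Xx_j,y_j\rangle$. It is a continuous bilinear form in a bounded operator $X:C^m\to C^0$ and a $C^m$ kernel $M$. For large $m$, the operator $\bar J$ is a regular function of $\theta$ with values in this operator space, so (6) applies.

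**Lemma 9 (Factorization).** *Let $J$ be a word, let $x,y$ be fields, and put*

$$
\psi(s)=\mathbb E\operatorname{tr}\big(\bar J\,R_sM(x,y)R_s^{-1}\big).\tag{8}
$$

*If $\nu_0,\nu_1$ are $K$-equivalent, then $|\int\psi\,d(\nu_1-\nu_0)|\le C/n$. The same holds for $s\mapsto\psi(s^{-1})$.*

*Proof.* We first show that $n(\partial_e\bar J)\varphi$ is tame whenever $\varphi\in V$ is tame, where $\varphi$ may depend on $e$. By the product rule, this expression is a sum, over the factorizations $J=J'\Lambda J''$ with $\Lambda$ a letter, of

$$
\sum_{i'}\big(J'(\partial_e\Lambda)J''\big)_{i'i'}\varphi .
$$

Deterministic letters contribute nothing. There are three other cases.

1. Let $\Lambda=W^l$. Only $e=(l,i,j,s)$ contributes, and it gives $\sum_{i'}J'_{i'i}R_sJ''_{ji'}\varphi$. This is a path whose ends $i,j$ are pinned, so Lemma 6 applies. If the path has no edges, there is just an additional factor $\mathbf 1_{i=j}$. The letter $W^{l*}$ is treated in the same way.

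2. Let $\Lambda=M_\nu(v,v')$. By Lemma 7, $\partial_e\Lambda$ is $n^{-1}$ times a tame kernel. We obtain the average over $i'$ of a closed path pinned at $i'$, which is tame.

3. Let $\Lambda$ be multiplication by $v$, and expand $\partial_ev$ by Lemma 7. The remainder is handled as in case 2. A term $J'''\iota_i\varphi'$, with $\varphi'$ tame, contributes
$$
\sum_{i',j'}J'_{i'j'}\big[(J'''_{j'i}\varphi')\cdot(J''_{j'i'}\varphi)\big].
$$
Its graph consists of two paths between $i'$ and $j'$, and a path from $j'$ to the pinned vertex $i$. It is connected, so Lemma 6 applies. The same holds for terms with $\iota_j$.

Now write $M=M(x,y)$ and $\psi_0(s)=\operatorname{tr}\big((\mathbb E\bar J)R_s(\mathbb EM)R_s^{-1}\big)$. By (6),

$$
\psi(s)-\psi_0(s)=\frac1{n^2}\int_0^1dr\int\mu(de)\,\mathbb E\operatorname{tr}\big((n\partial_e\bar J)\,R_s\,\Omega_r(n\partial_eM)\,R_s^{-1}\big).
$$

The kernel $\Omega_r(n\partial_eM)$ is tame by Lemma 7. By the first part of the proof, the expectation on the right is therefore bounded. Since $\mu$ has mass $(L+q)n$, we get $\sup_s|\psi(s)-\psi_0(s)|\le C/n$.

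Lemma 8 and the conjugation invariance of the pairing give $\psi_0(ksk')=\psi_0(s)$ for $k,k'\in K$. Hence both $\psi_0(s)$ and $\psi_0(s^{-1})$ integrate to zero against $\nu_1-\nu_0$. ∎

### B.4 Interpolation

Programs are closed under backpropagation.

**Lemma 10 (Adjoint fields).** *Let $F=\int\bar v\,du$ for a field $v$. For each field $x$ of the program, there is a field $w$ of a longer program such that adding $\zeta\in V^n$ to $x$, and recomputing the later fields, changes $F$ to first order by $n^{-1}\sum_i\langle w_i,\zeta_i\rangle$. The longer program has bounded length and uses only the original measures and their inverses $\check\nu$.*

*Proof.* Start with $w=1$ at $v$ and apply the chain rule backwards, adding the contributions of all uses of a field. Operations (P1), (P2) and (P3) pass back $w$ times a partial derivative, $Q^*w$, and $W^{l*}w$ or $W^lw$, respectively. For (P4), we have

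$$
\frac1n\sum_i\langle w_i,M_\nu(x,y)z_i\rangle=\frac1{n^2}\sum_{i,j}\int\langle w_i,R_sx_j\rangle\langle R_sy_j,z_i\rangle\,\nu(ds).
$$

So the contributions to $x$, $y$ and $z$ are $M_{\check\nu}(w,z)y$, $M_{\check\nu}(z,w)x$ and $M_\nu(y,x)w$. All of these are allowed operations. ∎

*Proof of Theorem 2.* For $\lambda\in[0,1]$, run the program with each pair of measures $\nu_0,\nu_1$ replaced by $(1-\lambda)\nu_0+\lambda\nu_1$. These mixtures are invariant under conjugation by $K$, so the preceding lemmas hold uniformly in $\lambda$. Put $F=\int\bar v\,du$. By (5),

$$
\frac d{d\lambda}\mathbb EF=\mathbb E\,\partial_\lambda F+\frac12\sum_{l=2}^L\int(\nu^l_1-\nu^l_0)(ds)\,\frac1{n^2}\sum_{i,j}\mathbb E\big[n\,\partial^2_{(l,i,j,s)}F\big],\tag{9}
$$

where $\partial_\lambda$ acts on the measures in the operations (P4). We show that both terms are $O(1/n)$.

An operation $M_\nu(x,y)z$ with adjoint field $w$ contributes

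$$
\int(\nu_1-\nu_0)(ds)\,\operatorname{tr}\big(M(z,w)\,R_sM(x,y)R_s^{-1}\big)
$$

to $\partial_\lambda F$. Its expectation is $O(1/n)$ by Lemma 9, applied to the one-letter word $M(z,w)=M_{\delta_{\rm id}}(z,w)$.

For the second term, fix $l$ and let $e=(l,i,j,s)$. Lemma 10 gives

$$
n\,\partial_eF=\sum_{(w,z)}\langle w_i,R_sz_j\rangle,
$$

with one pair of fields for each use of $W^l$ or $W^{l*}$. For $W^l$, the field $z$ is the argument and $w$ is the adjoint field of the result. For $W^{l*}$, the roles are reversed. Differentiating again,

$$
n\,\partial_e^2F=\sum_{(w,z)}\big[\langle\partial_ew_i,R_sz_j\rangle+\langle R_s^{-1}w_i,\partial_ez_j\rangle\big].
$$

Insert (7) for $w$ and $z$, and average over $i,j$. Three kinds of terms arise.

1. *Remainders.* These are averages of $n^{-1}$ times a tame family, so their expectations are $O(1/n)$.

2. *Off-diagonal blocks.* These have the form
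$$
\frac1{n^2}\sum_{i,j}\langle J'_{ij}R_s^{-1}y_i,R_sz_j\rangle\qquad\text{or}\qquad\frac1{n^2}\sum_{i,j}\langle R_s^{-1}w_i,J_{ji}R_sx_j\rangle.
$$
With $i$ pinned, the sum over $j$ is tame by Lemma 6. The remaining sum has $n$ terms, so the expectations are $O(1/n)$, uniformly in $s$.

3. *Diagonal blocks.* These are
$$
\begin{aligned}
\frac1{n^2}\sum_{i,j}\langle J_{ii}R_sx_j,R_sz_j\rangle&=\operatorname{tr}\big(\bar J\,R_sM(x,z)R_s^{-1}\big),\\
\frac1{n^2}\sum_{i,j}\langle R_s^{-1}w_i,J'_{jj}R_s^{-1}y_i\rangle&=\operatorname{tr}\big(\bar J'R_s^{-1}M(y,w)R_s\big).
\end{aligned}
$$
By Lemma 9, their expectations integrate to $O(1/n)$ against $\nu^l_1-\nu^l_0$.

Integrating (9) over $\lambda\in[0,1]$ completes the proof. ∎

## Appendix C. Proofs: Data augmentation versus group convolutions at finite width

### C.1 Training as a program

Let $U$ have one copy of $G$ for each sample in each of the batches $\tau=0,\dots,t-1$, and one for the test input. Give each batch and the test copy the mass $1/(t+1)$, shared equally among the samples of a batch. Let $\omega_\tau$ be $t+1$ times the indicator of batch $\tau$, and let $\omega_t$ be $t+1$ times the indicator of the test copy. The labels define a deterministic field $y$, set to zero on the test copy. Vector-valued fields are understood componentwise.

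Consider either network of the pair, and put $\Pi=\int R_s\,\pi(ds)$. At the point $u=(f,g)$, formula (1) gives

$$
O(u):=\rho(g)\,\mathcal N(g^{-1}\cdot f)=\frac1{\gamma n}\sum_i\Pi(A_ix_i^L)(u).
$$

The fully augmented risk of batch $\tau$ is therefore $\mathcal R_\tau=\int\omega_\tau\,\mathcal L(O,y)\,du$. For $\mathcal N^{\rm GC}$, the function $O$ is constant on each copy of $G$, so $\mathcal R_\tau$ is also its risk without augmentation. Both networks thus follow the same rule with different measures.

Let a subscript $\tau$ denote the value after $\tau$ steps. Put $\chi_\tau=\Pi^*(\omega_\tau\nabla\mathcal L(O_\tau,y))$, with the gradient taken in the first argument. Define the backward signals $\xi^l_\tau$ by $d\mathcal R_\tau=(\gamma n)^{-1}\sum_i\langle\xi^l_{\tau,i},dh^l_i\rangle$. By (2), step $\tau$ changes $W^1_{i\alpha}(ds)$, $W^l_{ij}(ds)$ and $a_i$ by

$$
-\frac{\eta\gamma}c\langle\xi^1_{\tau,i},R_sf_\alpha\rangle\,\nu^1(ds),\qquad-\frac{\eta\gamma}n\langle\xi^l_{\tau,i},R_sx^{l-1}_{\tau,j}\rangle\,\nu^l(ds),\qquad-\eta\gamma\int\rho(g)^\top\chi_\tau\,x^L_{\tau,i}\,du,
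$$

respectively. Write

$$
h_\tau=h_0+\gamma\Delta h_\tau,\qquad x_\tau=x_0+\gamma\Delta x_\tau,\qquad A_\tau=A_0+\gamma\Delta A_\tau,\qquad O_\tau=\varepsilon Z+\hat O_\tau,
$$

where

$$
\varepsilon=\frac1{\gamma\sqrt n}\le1,\qquad Z=\frac1{\sqrt n}\sum_i\Pi(A_{0,i}\,x^L_{0,i}).
$$

For centered networks, set $\varepsilon=0$ instead. Define the kernels

$$
Q(u,u')=\frac1c\sum_\alpha\int f_\alpha(us)f_\alpha(u's)\,\nu^1(ds),\qquad P(u,u')=\rho(g)\rho(g')^\top.
$$

Their entries are bounded by $B^2$ and $1$, and they satisfy the condition in (P2). For $Q$, this uses the left invariance of $\nu^1$.

The fields $h^l_0$ and $x^l_0$ are computed by (P1) and (P3). Summing the updates gives the following recursion, in which $W^l$ always denotes the initial filters and $2\le l\le L$ in the lines that contain $W^l$:

$$
\begin{aligned}
\Delta h^1_\tau&=-\eta\sum_{\tau'<\tau}Q\,\xi^1_{\tau'},\\
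\Delta h^l_\tau&=W^l\Delta x^{l-1}_\tau-\eta\sum_{\tau'<\tau}M_{\nu^l}(x^{l-1}_\tau,x^{l-1}_{\tau'})\,\xi^l_{\tau'},\\
\Delta x^l_\tau&=\Delta h^l_\tau\int_0^1\sigma'(h^l_0+r\gamma\Delta h^l_\tau)\,dr,\\
\Delta A_\tau&=-\eta\sum_{\tau'<\tau}P(\chi_{\tau'}x^L_{\tau'}),\\
\hat O_\tau&=M_\pi\big(\Delta A_\tau\,x^L_\tau+A_0\,\Delta x^L_\tau,\,1\big)1,\\
\chi_\tau&=M_{\check\pi}\big(\omega_\tau\nabla\mathcal L(\hat O_\tau+\varepsilon Z,y),\,1\big)1,\\
\xi^L_\tau&=\sigma'(h^L_\tau)\,A_\tau\cdot\chi_\tau,\\
\xi^{l-1}_\tau&=\sigma'(h^{l-1}_\tau)\Big[W^{l*}\xi^l_\tau-\eta\gamma\sum_{\tau'<\tau}M_{\check\nu^l}(\xi^l_\tau,\xi^l_{\tau'})\,x^{l-1}_{\tau'}\Big].
\end{aligned}\tag{10}
$$

We used $M_\pi(v,1)1=\Pi\bar v$, and we regard elements of $V$ as fields that do not depend on the channel. The prediction is $O_t(u_0)$, where $u_0$ is the identity element in the test copy.

No negative power of $\gamma$ occurs in (10). We may therefore treat $\gamma$ and $\varepsilon$ as independent real parameters. For $\varepsilon=0$ and $|\gamma|\le1$, the recursion is a program in which $\gamma$ is a bounded constant field. Its length depends only on $t,L,q$.

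### C.2 Proof of Theorem 3

Fix one output component, and put

$$
F(\gamma,\varepsilon)=\int\omega_t\,\hat O_t\,du,\qquad\Phi(\gamma,\varepsilon)=\mathbb EF(\gamma,\varepsilon).
$$

**The mean prediction.** The substitution in the proof of Lemma 8 replaces $Z$ by $R_kZ$. That proof therefore shows that $\mathbb E\hat O_t$ is invariant under right translation by $K$, for every $\varepsilon$. Pooling makes it invariant under $N$ as well. Since $G=KN$, it is constant on the test copy. Moreover, $\mathbb EZ=0$. Hence the mean prediction equals $\Phi(\gamma,\varepsilon)$.

**Part (d).** The measures $m_N$ and $m_G$ are $K$-equivalent, because $N$ is normal and $m_G=m_K*m_N$. At $\varepsilon=0$, the two networks are thus two runs of one program as in Theorem 2. This gives

$$
|\Phi^{\rm aug}(\gamma,0)-\Phi^{\rm GC}(\gamma,0)|\le C/n.\tag{11}
$$

By Theorem 1, each centered prediction is within $Cn^{-1/2}$ of its mean in $L^p$. The triangle inequality proves (d) for any joint law of the initializations.

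It remains to compare each network with its own centered version.

**Part (a).** The family $Z$ is tame. Indeed, $Z$ is linear in $a$, and $x^L_0$ is tame and does not depend on $a$. Any iterated derivative of $Z$ in filter directions is centered Gaussian conditionally on the filters, with a conditional variance that has bounded moments. One further derivative in a readout direction leaves $n^{-1/2}$ times a tame family, and two leave zero.

Differentiating (10) in $\gamma$ or $\varepsilon$ produces a longer recursion made of the operations (P1)–(P4), with $Z$ as an additional initial field. By Appendix B.1, every derivative of $\hat O_t$ in $(\gamma,\varepsilon)$ is therefore tame, uniformly for $|\gamma|,|\varepsilon|\le1$. In particular, all derivatives of $\Phi$ are bounded on this square.

It follows that $\varepsilon Z(u_0)+\hat O_t(u_0)$ differs from its value at $\varepsilon=0$ by at most $C\varepsilon$ in $L^p$. Since $\varepsilon=1/(\gamma\sqrt n)\ge n^{-1/2}$, part (a) follows from (d).

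**Part (b).** Replace $(a,\gamma,\varepsilon)$ by $(-a,-\gamma,-\varepsilon)$. By induction in (10), the quantities $A,Z,\xi,\Delta h,\Delta x$ change sign, while $h,x,\Delta A,\chi,\hat O$ are unchanged. The law of $a$ is symmetric, so

$$
\Phi(-\gamma,-\varepsilon)=\Phi(\gamma,\varepsilon).\tag{12}
$$

Hence all derivatives of $\Phi$ of odd total order vanish at $(0,0)$.

By Lemma 10, $\partial_\varepsilon F(\gamma,0)$ is a sum of boundedly many terms $\langle\bar w,Z_\beta\rangle$. Here $w$ is the adjoint field of the component $\beta$ of some $\hat O_\tau$ with $\tau<t$, in the program with $\varepsilon=0$. The derivative $w'=\partial_\gamma w$ is again a field of a program. Using $\mathbb EZ=0$, Theorem 1 and the Cauchy–Schwarz inequality, we find

$$
|\partial_\gamma\partial_\varepsilon\Phi(\gamma,0)|\le\sum\big|\mathbb E\langle\bar w'-\mathbb E\bar w',Z_\beta\rangle\big|\le Cn^{-1/2}\qquad(|\gamma|\le1).
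$$

Since $\partial_\varepsilon\Phi(0,0)=0$, this gives $|\partial_\varepsilon\Phi(\gamma,0)|\le C|\gamma|n^{-1/2}$. For the actual parameter values we have $\gamma\varepsilon=n^{-1/2}$, so Taylor's formula yields

$$
|\Phi(\gamma,\varepsilon)-\Phi(\gamma,0)|\le\frac Cn+\frac{\varepsilon^2}2\sup_{|\varepsilon'|\le1}|\partial_\varepsilon^2\Phi(\gamma,\varepsilon')|.\tag{13}
$$

The supremum is bounded, and $\varepsilon^2=1/(\gamma^2n)\ge1/n$. Together with (11), this proves (b).

**Part (c).** For the quadratic loss, introduce one more real parameter $\alpha$ by replacing $\nabla\mathcal L$ in (10) with $\hat O_\tau+\varepsilon Z-\alpha y$. The case of interest is $\alpha=1$.

Compare the parameter values $(\gamma,r\alpha,r\varepsilon)$ and $(r\gamma,\alpha,\varepsilon)$. By induction in (10), both give the same $h,x,A$. The values of $\Delta h,\Delta x,\Delta A,\hat O,\chi,\xi$ for the first are $r$ times those for the second. Thus

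$$
\Phi(\gamma;r\alpha,r\varepsilon)=r\,\Phi(r\gamma;\alpha,\varepsilon).
$$

It follows that $\Phi(0;\cdot,\cdot)$ and $\partial_\gamma\Phi(0;\cdot,\cdot)$ are homogeneous of degrees one and two. Being smooth on $\mathbb R^2$, they are a linear and a quadratic form.

Set $\alpha=1$ again. Then $\partial_\varepsilon^2\Phi(0,\varepsilon')=0$ for all $\varepsilon'$, and $\partial_\gamma\partial^2_\varepsilon\Phi(0,\varepsilon')$ does not depend on $\varepsilon'$. The latter vanishes at $\varepsilon'=0$ by (12), so it vanishes identically. Taylor's formula in $\gamma$ now gives $|\partial^2_\varepsilon\Phi(\gamma,\varepsilon')|\le C\gamma^2$ for $|\varepsilon'|\le1$.

The right-hand side of (13) is therefore at most $C/n+C\gamma^2\varepsilon^2=2C/n$. Together with (11), this proves (c). ∎

### C.3 Proof of Theorem 4

The weight $\omega_\tau$ is constant on each copy of $G$, so it can be factored out of $\chi_\tau$ and $\xi^l_\tau$. Every $U$-integral in (10), apart from $\langle1,1\rangle=1$, then becomes an integral against a batch measure $\Lambda_{\tau'}=\omega_{\tau'}du$.

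For $\mathcal N^{\rm aug}$, the derivation of (10) used only that $R_s$ is unitary in $L^2(\Lambda_\tau)$ for $s$ in the supports of $\pi,\nu^2,\dots,\nu^L$. These supports lie in $N$. The recursion therefore describes training for any batch measures that are invariant under right translation by $N$.

A fully augmented sample contributes $b^{-1}m_G$ on its copy. A sample transformed by $g^{-1}$ contributes $b^{-1}\delta_g*m_N$, because $O$ is constant on the coset $gN$. The average of $\delta_g*m_N$ over a Haar-distributed $g$ is $m_G$.

We replace one sample at a time, as in Lindeberg's method. Number the samples $m=1,\dots,tb$, and let $g_m^{-1}$ be the transformation drawn for sample $m$. Let $\Psi_m(r)$ be the prediction when earlier samples use their drawn transformations, later samples are fully augmented, and sample $m$ contributes

$$
b^{-1}m_G+r\,(\delta_{g_m}*m_N-m_G),\qquad0\le r\le1/b.
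$$

For fixed group elements, the derivatives of the recursion in $r$ use the same operations, with signed measures of total variation at most two. By Appendix B.1, $\Psi_m'$ and $\Psi_m''$ have bounded moments, uniformly in $r$, $m$ and the group elements. Telescoping gives

$$
\mathcal N_t^{\rm samp}(f)-\mathcal N^{\rm aug}_t(f)=\sum_{m=1}^{tb}\big[\Psi_m(1/b)-\Psi_m(0)\big]=\frac1b\sum_{m=1}^{tb}\Psi_m'(0)+Y,\qquad\|Y\|_p\le\frac Cb.
$$

The derivative $\Psi'_m(0)$ is the integral against $\delta_{g_m}*m_N-m_G$ of a function determined by $\theta,g_1,\dots,g_{m-1}$. Its conditional mean given these variables is zero, which proves the bound on the means.

The $\Psi_m'(0)$ are thus martingale differences. For $p\ge2$, Burkholder's inequality gives

$$
\Big\|\sum_m\Psi_m'(0)\Big\|_p\le C_p\Big(\sum_m\|\Psi_m'(0)\|_p^2\Big)^{1/2}\le C\sqrt{tb},
$$

which proves the bound in $L^p$. ∎

## Appendix D. Proofs: The solvable example

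*Proof of Proposition 5.* In this example, $Q(g,g')=\mathbf 1_{g=g'}$. Write the initial preactivations as $h_i(g)=v_i+gw_i$. The $v_i$ and $w_i$ are independent centered Gaussians of variance $1/2$. Put

$$
[v,w]=\frac1n\sum_iv_iw_i,\qquad z_+=\frac{[a,v]}\gamma,\qquad z_-=\frac{[a,w]}\gamma,\qquad\varepsilon=\frac1{\gamma\sqrt n}.
$$

At initialization, $O^{\rm aug}(g)=z_++gz_-$ and $O^{\rm GC}(g)=z_+$. Their $L^2$ norms are $\varepsilon$ and $\varepsilon/\sqrt2$, so the first claim follows from the triangle inequality.

Write the loss derivative on the orbit as $\chi_++g\chi_-$. One step replaces $a$ by $a-\eta\gamma(\chi_+v+\chi_-w)$ and $v$ by $v-\frac12\eta\gamma\chi_+a$. The orbit average of the new output is therefore

$$
z_+-\eta\Big(\chi_+\big([v,v]+\tfrac12[a,a]\big)+\chi_-[v,w]\Big)+\frac{\eta^2\gamma^2}2\,\chi_+(\chi_+z_++\chi_-z_-).\tag{14}
$$

By Appendix C.2, its expectation is the mean prediction. Terms that are odd in $a$ have mean zero.

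For the quadratic loss, both networks have $\chi_+=z_+-1$. We have $\chi_-=z_-$ for the augmented network and $\chi_-=0$ for the GCNN. The difference of the two values of (14) is

$$
-\eta z_-[v,w]+\tfrac12\eta^2\gamma^2(z_+-1)z_-^2 .
$$

Since $\mathbb Ez_-^2=\varepsilon^2/2$, its mean is $-\eta^2\gamma^2\varepsilon^2/4=-\eta^2/(4n)$.

For the quartic loss, the GCNN has $\chi_+=(z_+-1)^3$ and $\chi_-=0$. The augmented network has

$$
\chi_+=(z_+-1)^3+3(z_+-1)z_-^2,\qquad\chi_-=3(z_+-1)^2z_-+z_-^3.
$$

In the difference of the two values of (14), the part of the coefficient of $\eta$ that is even in $a$ equals

$$
3z_-^2\big([v,v]+\tfrac12[a,a]\big)+6z_+z_-[v,w].
$$

Gaussian moments give

$$
\mathbb E\,z_-^2[v,v]=\frac{\varepsilon^2}4,\qquad\mathbb E\,z_-^2[a,a]=\frac{\varepsilon^2}2\Big(1+\frac2n\Big),\qquad\mathbb E\,z_+z_-[v,w]=\frac{\varepsilon^2}{4n}.
$$

The mean of the coefficient of $\eta$ is thus $\frac32\varepsilon^2(1+2/n)$.

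The coefficient of $\eta^2$ is $\gamma^2z_-^2$ times a fixed polynomial in $z_+$ and $z_-$. Since $\|z_\pm\|_p\le C_p\varepsilon$ and $\gamma,\varepsilon\le1$, its mean is $O(\varepsilon^2)$ with an absolute constant. ∎
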